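# The number of iterations of the dual simplex-type algorithm for the smallest enclosing ball of balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual algorithm of Cavaleiro and Alizadeh finds the infimum of $m$ points of $\mathbb R^n$ with respect to the second-order cone. It is finite because it never repeats one of the $O(m^n)$ support sets. We ask how much of this count is saved by always adding the most infeasible point. For every fixed $n\ge4$ we show that the saving is at most a constant factor: the worst case is $\Theta(m^n)$ iterations, already for the smallest enclosing ball of points. Re-optimizing after one constraint is added takes $\Theta(m^{n-1})$ iterations in the worst case. Both lower bounds are exponential when $n$ grows.

## 1 Introduction

Write $\mathcal Q=\{(x_0;\bar x)\in\mathbb R^n:\|\bar x\|\le x_0\}$. For $\mathcal P=\{p_1,\dots,p_m\}\subset\mathbb R^n$, Cavaleiro and Alizadeh [5] call

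$$
\mathrm{Inf}_{\mathcal Q}(\mathcal P)=\max\{x_0:\ p_i-x\in\mathcal Q,\ i=1,\dots,m\}\tag{P}
$$

the *infimum of $\mathcal P$ with respect to $\mathcal Q$*. Geometrically, (P) asks for the smallest ball enclosing $m$ balls of $\mathbb R^{n-1}$.

Their algorithm keeps a *support set* of at most $n$ points. Each major iteration adds an infeasible point, possibly drops others, and strictly decreases $x_0$. No support set occurs twice, so for $m\ge n$ there are at most $\sum_{k\le n}\binom mk\le(em/n)^n$ iterations.

This count ignores how the entering point is chosen. The implementation in [5] takes the *most infeasible* point, which maximizes $\|\bar p_i-\bar x\|-(p_{i0}-x_0)$. It averages fewer than $90$ iterations on random data with $n=10^3$ and $m=10^5$. One might expect this choice to lower the exponent of $m$ in the worst case too. It only selects constraints that touch the boundary of the feasible region, and the violations it compares are Euclidean distances, which cannot be rescaled one by one.

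In this paper we show that the exponent is not lowered at all.

**Theorem 1.** *Let $n\ge4$ and $m\ge12n$. There are a set $\mathcal P\subset\mathbb R^n$ of $m$ points, all with $p_{i0}=0$, and a point $p\in\mathcal P$, such that the algorithm started at $p$ and choosing the most infeasible point makes at least $\lfloor m/(6n)\rfloor^{n}$ iterations.*

So for fixed $n$ the algorithm can visit a constant fraction of all $n$-element subsets of the input. For points in three-dimensional space, its worst case is $\Theta(m^4)$.

One motivation given in [5] for a dual method is that it can be restarted when a constraint is added. We determine that worst case as well.

**Theorem 2.** *Let $n\ge4$ and $m\ge12n$. Started from an optimal support set of $\mathcal P\setminus\{p\}$, the algorithm makes at most $(em/(n-1))^{n-1}$ iterations. For some $\mathcal P$ with all $p_{i0}=0$ and some $p\in\mathcal P$, it makes at least $\lfloor m/(6n)\rfloor^{n-1}$ iterations when it chooses the most infeasible point.*

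The long runs in Theorem 1 are caused by the rule: from any starting point, some choice of entering points finishes within $2n$ iterations (Proposition 3). We do not settle the planar case $n=3$.

Section 2 reviews the geometric problems and earlier work. Section 3 recalls the algorithm and introduces a linear model. Section 4 constructs long runs in that model, and Section 5 realizes them with points. The two theorems are proved in Section 6.

## 2 Related geometric problems and methods

**The smallest enclosing ball problem.** The ball $B(c_i,r_i)$ corresponds to $p_i=(-r_i;c_i)$. When all radii vanish, the most infeasible point is the one farthest from the current center, and the algorithm is closely related to that of Dearing and Zeck [7]. Farthest-point pivoting is also used by Gärtner [9] and in the core-set algorithms of Bădoiu and Clarkson [4]. In fixed dimension the problem can be solved in linear time by other means [12]. The closest earlier lower bound that we know is due to Drezner and Shelah [8], who gave planar instances on which the Elzinga–Hearn algorithm needs $\Omega(m^2)$ operations.

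**The smallest intersecting ball and the largest enclosed ball problems.** These are (P) with $p_i=(r_i;c_i)$ [5]. The algorithm commutes with translations of $\mathcal P$, so our bounds hold for them too, with balls of equal radii.

**Other pivoting methods.** Klee and Minty [11] gave exponential examples for Dantzig's rule, and Avis and Chvátal [2] did so for the least-index rule. For the primal simplex method in fixed dimension $d$, such constructions give $\Theta(m^{\lfloor d/2\rfloor})$ pivots; see Amenta and Ziegler [1]. We borrow two ideas from this literature: multiplying the length of a path by adding a slightly coupled variable, and using scales to impose an order on constraints. Exponential bounds are also known for Wolfe's method under the minimum-norm insertion rule [6], and for active-set methods that maximize a convex function [3].

The new difficulty here is that the constraint normals are unit vectors. Every dual solution therefore has at least two large multipliers, and scaling cannot control the corresponding constraints. To reach the exponent $n$, these two must also run through $\Omega(m^2)$ combinations.

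## 3 Preliminaries

We use the following notation.

| Symbol | Meaning |
|---|---|
| $d=n-1$ | dimension of the space of centers |
| $D=n-2$ | dimension of the linear model |
| $c(\mathcal S)$ | circumcenter of $\mathcal S$ in its affine hull |

### 3.1 The dual algorithm

We use the following facts from [5]. The solution of (P) is unique and is the solution for a support set of at most $n$ points. An iteration from a support set $\mathcal S$ with an infeasible point $p$ ends at a support set $\mathcal S'$ such that $p\in\mathcal S'\subseteq\mathcal S\cup\{p\}$ and $\mathrm{Inf}_{\mathcal Q}(\mathcal S')<\mathrm{Inf}_{\mathcal Q}(\mathcal S)$.

The next argument adapts Kalai's device of choosing the facet with the best optimum [10].

**Proposition 3.** *From any single point $p\in\mathcal P$, some choice of entering points solves (P) in at most $2n$ iterations.*

*Proof.* We show by induction that any set $T\ni p$ can be solved in at most $2(|T|-1)$ iterations using only points of $T$. Choose $q\in T\setminus\{p\}$ minimizing $\mathrm{Inf}_{\mathcal Q}(T\setminus\{q\})$, and solve $T\setminus\{q\}$. If $q$ is feasible, we are done.

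Otherwise add $q$. The value is now below $\mathrm{Inf}_{\mathcal Q}(T\setminus\{q'\})$ for every $q'\ne p$. Hence this support set and all later ones contain $T\setminus\{p\}$. Adding $p$, if it is infeasible, finishes the induction step.

Now apply this to the union of $\{p\}$ and an optimal support set. ∎

From now on $p_{i0}=0$, and we identify $p_i$ with $\bar p_i\in\mathbb R^d$. A support set is then an affinely independent set $\mathcal S$ with $c(\mathcal S)$ in the relative interior of its convex hull. An iteration with entering point $p$ goes as follows.

1. If $p\in\operatorname{aff}\mathcal S$, a minimum ratio test removes a point from $\mathcal S$, keeping the center in the convex hull of $p$ and the remaining points.
2. The center moves along the line of points of $\operatorname{aff}(\mathcal S\cup\{p\})$ equidistant from $\mathcal S$, so that the barycentric coordinate of $p$ increases. If $p$ reaches the sphere first, it is added and the iteration ends. If another coordinate vanishes first, that point is dropped and this step is repeated.

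**Lemma 4.** *Let $\mathcal S,\mathcal S'$ be support sets, and let $p$ lie outside the ball of $\mathcal S$. Suppose that either*

- *$\mathcal S'=\mathcal S\cup\{p\}$, or*
- *$|\mathcal S|=d+1$, $\mathcal S'=(\mathcal S\setminus\{q\})\cup\{p\}$, and $c(\mathcal S)$ is interior to $\operatorname{conv}\mathcal S'$.*

*Then the iteration that adds $p$ ends at $\mathcal S'$.*

*Proof.* In the second case, the representations of $c(\mathcal S)$ as a convex combination of $\mathcal S\cup\{p\}$ form a segment. Its endpoints are supported on $\mathcal S$ and $\mathcal S'$, so the ratio test removes $q$.

In both cases $c(\mathcal S)$ and $c(\mathcal S')$ lie on the search line. For $p'\in\mathcal S'\setminus\{p\}$, the affine function $\|p-c\|^2-\|p'-c\|^2$ of $c$ decreases along the search. It is positive at $c(\mathcal S)$ and zero at $c(\mathcal S')$. The coordinates of the points of $\mathcal S'\setminus\{p\}$ are positive at both centers, so none vanishes in between. ∎

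### 3.2 A linear model

A *model* consists of two finite sets $G,H$ of affine functions on $\mathbb R^D$, called *pieces*, and an ordered list of affine functions, called *walls*. Its linear program is

$$
\min\ t_G+t_H\quad\text{s.t.}\quad g(z)\le t_G\ \ (g\in G),\qquad h(z)\le t_H\ \ (h\in H),\qquad \omega(z)\ge0\ \ (\omega\text{ a wall}).
$$

Write constraint $q$ as $\varphi_q\le0$, where $\varphi_q$ is $g-t_G$, $h-t_H$ or $-\omega$. The value of $\varphi_q$ is the *violation* of $q$.

A *basis* is a set $B$ of $D+2$ constraints with independent linear parts such that

$$
t_G+t_H+\sum_{q\in B}\lambda_q\varphi_q\equiv V(B)\tag{1}
$$

for some multipliers $\lambda_q>0$ and a constant $V(B)$. Its *vertex* is the point where all its constraints are tight. Every basis contains a piece of $G$ and a piece of $H$. We use two standard facts.

**(F1)** Every point satisfying the constraints of $B$ has objective value at least $V(B)$, with equality only at the vertex of $B$.

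**(F2)** If $q$ is violated at the vertex of $B$, then $B\cup\{q\}$ contains at most one other basis $B'$. It has $V(B')>V(B)$, and its vertex strictly satisfies the constraint that left. If the program is feasible and its coefficients are generic, $B'$ exists.

Indeed, the nonnegative multiplier vectors on $B\cup\{q\}$ form an interval, and bases are endpoints of it. The inequalities follow by evaluating (1) for each basis at the vertex of the other. To identify the result of a pivot, it is therefore enough to exhibit a basis.

**Definition.** A *run* is a sequence of pivots under the following rule: the first violated wall enters, and if no wall is violated, the most violated piece enters. The run is *strict* if, at each step, the walls outside the basis that the rule passes over are strictly satisfied, and an entering piece is the unique most violated one.

Strict runs persist under small perturbations of the coefficients.

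In the plane, we say that a vector lies *between* two independent vectors if it is a positive combination of them. For $D=2$, identity (1) gives a third fact.

**(F3)** The set $\{g,h,\omega,\omega'\}$ is a basis if $\nabla(g+h)$ lies between $\nabla\omega$ and $\nabla\omega'$. The set $\{g,g',h,\omega\}$ is a basis if $\nabla\omega$ lies between $\nabla(g+h)$ and $\nabla(g'+h)$. The same holds with $G$ and $H$ interchanged.

## 4 Description of the construction

Fix an integer $M\ge2$. The basis will act as a counter with $D+2$ digits. The slowest digit is stored in the piece from $H$, the next in the piece from $G$, and the others in walls.

The first walls in the list are called $w_0^+,\dots,w_M^+,w_0^-,\dots,w_M^-$, and they store the fastest digit. A *sweep* is a stretch of $M+1$ consecutive bases, numbered $j=0,\dots,M$, in which basis $j$ contains $w_j^s$ and no other $w$-wall, for a fixed sign $s$.

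**Theorem 5.** *For $D\ge2$ there is a model with at most $(2D+11)M+2D+10$ constraints and the following properties.*

*(a) It has a strict run with at least $M^{D+1}$ sweeps. At least $M^D$ of them occur before any piece of $H$ enters.*

*(b) The first basis $B_0$ of this run has only two pieces, $g_0$ and $h_1$. Its vertex strictly satisfies all walls outside $B_0$.*

*(c) At some point $z^\circ$ that strictly satisfies all walls, $g_0$ is the unique largest piece of $G$. Also, $h_1$ is the unique piece of $H$ with the largest coefficient of $z_1$.*

We first treat $D=2$, and write $z=(x,y)$. Positive parameters

$$
\beta,\quad\varepsilon,\quad1/L,\quad\delta,\quad\rho
$$

are chosen in this order, each sufficiently small in terms of $M$ and its predecessors. Constants in $O(\cdot)$ depend only on $M$. The sign $\approx$ means equality in the limit $\delta\to0$.

### 4.1 The pieces

Let $K=2M+1$ and $N=K+4$. The set $G$ consists of $g_0,\dots,g_K$, where

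$$
g_k=\begin{cases}x+\delta k(1-x)+\varepsilon\delta(k-2M)\,y,&k\text{ odd},\\ y+\delta k(1-y)+\varepsilon\delta(k-2M-1)\,x,&k\text{ even}.\end{cases}
$$

We use four *corners*: $O=(0,0)$, $X=(1,0)$, $Y=(0,1)$, and the point $W\approx(L/2,L/2)$ at which $x+y=L$ and $g_0-g_K=\delta$.

The set $H$ consists of

$$
h_l=\delta Nl\Big(1-\frac{x+y}L\Big),\qquad l=1,\dots,M+1,
$$

and of the affine functions $\hat h_1,\dots,\hat h_M$ determined by

$$
\hat h_l(O)=\tfrac34,\qquad\hat h_l(Y)=\delta(Nl+1),\qquad\hat h_l(W)=\delta(Nl+K+3)-g_0(W).
$$

Thus $\hat h_l\approx\frac34-(\frac14+\frac3{2L})x-\frac34y$. The pieces form four *families*: the odd $g_k$, the even $g_k$, the $h_l$ and the $\hat h_l$.

A *state* is a pair $(g,h)$ in the sequence

$$
(g_0,h_l),\ (g_1,h_l),\ \dots,\ (g_K,h_l),\ (g_K,\hat h_l),\ (g_0,\hat h_l),\ (g_0,h_{l+1}),\ \dots
$$

which begins at $(g_0,h_1)$ and ends at $(g_0,h_{M+1})$. Its *objective* is $f=g+h$. The two states containing $\hat h_l$ reset $k$ and increase $l$.

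| State | Corner | Value$/\delta$ | Next piece |
|---|---|---|---|
| $(g_k,h_l)$, $k$ even | $X$ | $Nl+k$ | $g_{k+1}$ |
| $(g_k,h_l)$, $k<K$ odd | $Y$ | $Nl+k$ | $g_{k+1}$ |
| $(g_K,h_l)$ | $O$ | $Nl+K$ | $\hat h_l$ |
| $(g_K,\hat h_l)$ | $Y$ | $Nl+K+1$ | $g_0$ |
| $(g_0,\hat h_l)$ | $W$ | $Nl+K+3$ | $h_{l+1}$ |

*Table 1. The states. Values are given up to $O(\varepsilon)$.*

**Lemma 6.** *The objective of each state attains its minimum over the four corners only at the listed corner, with the listed value. At that corner, with $t_G=g$ and $t_H=h$, all members of the next piece's family have the same violation. It is positive and exceeds that of every other piece.*

*Proof.* As $\delta\to0$, the pieces take the following values.

| Family | $O$ | $X$ | $Y$ | $W$ |
|---|---|---|---|---|
| odd $g_k$ | $0$ | $\mathbf 1$ | $0$ | $L/2$ |
| even $g_k$ | $0$ | $0$ | $\mathbf 1$ | $L/2$ |
| $h_l$ | $0$ | $0$ | $0$ | $\mathbf 0$ |
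| $\hat h_l$ | $\mathbf{3/4}$ | $\frac12-\frac3{2L}$ | $0$ | $-L/2$ |

The bold entries are exact for every $\delta$. This proves the assertion on violations. It also determines the minimizing corner, up to three ties.

- For $k$ even, $g_k+h_l$ has a negative coefficient of $x$, so it is smaller at $X$ than at $O$.
- For $k$ odd, its coefficient of $y$ is $\delta(\varepsilon(k-2M)-Nl/L)$. This is negative for $k<K$ and positive for $k=K$, which decides between $Y$ and $O$.
- The function $g_K+\hat h_l$ equals $\delta(Nl+K+1+\varepsilon)$ at $Y$ and $\delta(Nl+K+2)$ at $W$.

The listed values follow by substitution. ∎

### 4.2 The walls

The walls, in order, are

$$
\begin{aligned}
w_j^s&=5-j/M-s(y-x),&&s=\pm1,\quad j=0,\dots,M,\\
v_i&=y+\beta\delta\big(20(M+1-i)-(-1)^ix\big),&&i=0,1,\\
u_i&=x+\beta\delta\big(20(M+1-i)-(-1)^iy\big),&&i=0,\dots,M,
\end{aligned}
$$

followed, in any order, by the *sides*

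$$
\langle\nu,z\rangle-\min_{C\in\{O,X,Y,W\}}\langle\nu,C\rangle+\rho,\qquad\nu\in\mathcal N.
$$

The set $\mathcal N$ contains the unit vectors in the directions

$$
(-1,0),\quad(0,-1),\quad(1,-2i\varepsilon\delta),\quad(-2i\varepsilon\delta,1),\qquad i=0,\dots,M+1.
$$

For each direction $\nabla f$ arising from the last three rows of Table 1, it also contains two unit vectors, one on each side of $\nabla f$. We take them within angle $\delta^2$ of $\nabla f$. We also take them close enough to be minimized at the same corner as $f$, and to enclose no other direction of a state gradient or of a member of $\mathcal N$. There are at most $15M+14$ constraints in all.

In the first two rows of Table 1, $\nabla f$ has direction

$$
(\varepsilon\delta(k-2M-1+r),\,1)\qquad\text{or}\qquad(1,\,\varepsilon\delta(k-2M+r)),
$$

respectively, with $|r|<1/2$. Its two neighbors in $\mathcal N$ therefore do not depend on $l$.

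So for every state, $\nabla f$ lies between two consecutive members of $\mathcal N$, and both are minimized at the corner $C$ of the state. Let $o(f)$ be the vertex minimizing $\langle\nabla f,\cdot\rangle$ on the polygon

$$
\{o:\ \langle\nu,o\rangle\ge-1\text{ for all }\nu\in\mathcal N\},
$$

which is circumscribed about the unit circle. The point

$$
z_f=C+\rho\,o(f)
$$

lies on exactly two sides and strictly satisfies the others. It also strictly satisfies the walls $w_j^s,v_i,u_i$, since these are positive at all four corners. By (F3), the two pieces and the two sides form a basis, which we call the *resting basis* of the state.

**Lemma 7.** *One can add constants to the pieces, tending to zero with $\rho$, so that at each resting basis but the last the next piece is the unique most violated one.*

*Proof.* The constants do not move $z_f$. By Lemma 6, we only have to select the right member of the right family.

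Within a family, the difference of consecutive members is a fixed affine function $\Delta$. It vanishes at the corner where that family enters. It suffices to show that $\langle\nabla\Delta,o(f)\rangle$ strictly increases with the index of the piece to be selected. We can then choose the constants successively, so that each consecutive difference changes sign at a threshold separating the corresponding points $z_f$.

The number $\langle\nabla\Delta,o(f)\rangle$ increases whenever $\nabla f$ turns away from $\nabla\Delta$, staying on one side of it, and passes a member of $\mathcal N$. We check this for each family.

- *Even $g_k$.* Here $\nabla\Delta$ has direction $(\varepsilon,-1)$. The states selecting $g_0$ have gradient direction $\approx(1-2/L,-1)$. Those selecting $g_2,g_4,\dots$ have directions near $(1,0)$, in counterclockwise order.
- *Odd $g_k$.* Here $\nabla\Delta$ has direction $(-1,\varepsilon)$. The states selecting $g_1,g_3,\dots$ have directions near $(0,1)$, in clockwise order.
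- *The $\hat h_l$.* Here $\nabla\Delta$ has direction $\approx(-1+2/L,1)$. The gradient of $g_K+h_l$ is near $(1,0)$. Increasing $l$ adds a positive multiple of $(-1,-1)$ to it, which turns it clockwise.
- *The $h_l$.* Here $\nabla\Delta$ has direction $(-1,-1)$. The gradient of $g_0+\hat h_l$ has direction $\approx(-1-6/L,1)$. Increasing $l$ adds a vector of direction $\approx(-1+2/L,1)$ to it, which turns it clockwise.

In each case the gradient turns away from $\nabla\Delta$ and passes a member of $\mathcal N$. ∎

We add these constants and then make the coefficients generic by a still smaller perturbation. All comparisons used above and below are strict, so they survive both changes. The run from the first resting basis is now well defined and strict.

### 4.3 The run

**Lemma 8.** *From each resting basis but the last, the run reaches the next one, and exactly one piece enters on the way. If that piece is $g_k$ with $k<K$ odd, at least $M$ sweeps occur on the way.*

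*Proof.* Let $f,f'$ be the objectives of the two states. Call the entering piece *new* and the piece it is to replace *old*. After the new piece enters, walls enter until none is violated. If the old piece leaves during this phase, then by (F1) the phase ends at the minimizer of $f'$ subject to all walls. That is the next resting basis.

**Transitions in which $g_K$, $\hat h_l$ or $g_0$ enters.** Here the old piece is strictly below the new one at $z_{f'}$, because

$$
g_{K-1}(O)<g_K(O),\qquad h_l(Y)<\hat h_l(Y),\qquad g_K(W)<g_0(W).
$$

The new piece cannot leave during the phase, since by (F1) a basis without it would have value at most $f(z_f)$. The next resting vertex is the unique optimum for its two pieces and all walls, with or without the old piece. So the phase ends there.

**The other transitions.** There are three cases:

1. $g_k$ is followed by $g_{k+1}$, with $k$ odd;
2. $\hat h_l$ is followed by $h_{l+1}$;
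3. $g_k$ is followed by $g_{k+1}$, with $k<K-1$ even.

One of the two sides in the resting basis, say $\omega$, has its gradient between $\nabla f$ and $\nabla f'$. By (F2) and (F3), the first pivot gives the basis formed by the three pieces and $\omega$. Its vertex $z'$ satisfies $f=f'$ and $\omega=0$. Hence $z'\approx O$ in cases 1 and 3, and $z'\approx(3/(1+6/L),0)$ in case 2. No $w$-wall is violated there.

The angle between $\nabla\omega$ and $\nabla f$ is $O(\varepsilon\delta)$ in cases 1 and 3, and at most $\delta^2$ in case 2. Consequently

$$
f'(z')=f(z')=f(z_f)+O(\varepsilon\delta).
$$

In all three cases the value in Table 1 increases by $\delta+O(\varepsilon\delta)$. The formula for $f'$ therefore gives

$$
y(z')=-\delta+O(\varepsilon\delta)\ \text{ in cases 1 and 2},\qquad x(z')=-\delta+O(\varepsilon\delta)\ \text{ in case 3}.
$$

In case 1, the wall $v_0$ is violated and enters. Since $\varepsilon$ is much smaller than $\beta$, the vector $\nabla f'$ lies between $\nabla v_0=(-\beta\delta,1)$ and $\nabla\omega\approx(1,0)$. So the old piece leaves.

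In case 2, $v_0$ enters as well. Its gradient lies between $\nabla f$ and $\nabla f'$, so it replaces $\omega$. The vertex is still $\approx(3/(1+6/L),0)$, and there $v_1=\beta\delta(2x-20)<0$. So $v_1$ enters. Since $\nabla f'$ lies between $\nabla v_0$ and $\nabla v_1$, the old piece leaves.

In case 3, the equation $\omega=0$ gives $y(z')=O(\varepsilon\delta)$, so $v_0$ and $v_1$ are satisfied. The first violated wall is $u_0$. Since $\nabla f'$ lies between $\nabla u_0$ and $\nabla\omega\approx(0,1)$, the old piece leaves. The new vertex is again $\approx O$ and lies on $\omega$, so it satisfies all walls up to $u_0$.

**The sweeps in case 3.** Suppose, for some $i<M$, that the basis contains $u_i$ and its vertex satisfies all walls up to $u_i$. We have just shown this for $i=0$. Put $s=(-1)^i$.

At this vertex $x\approx0$ and $|y|<5$, so $u_{i+1}=\beta\delta(2sy-20)<0$, and $u_{i+1}$ enters. The vector $\nabla f'$ lies between $\nabla u_i$ and $\nabla u_{i+1}$. These two walls are therefore in the next basis, whose vertex is $\approx(0,10s)$.

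The first wall violated there is $w_0^s$. For every $j$, the vector $\nabla f'$ lies between

$$
\nabla u_{i+1}=(1,s\beta\delta)\qquad\text{and}\qquad\nabla w_j^s=(s,-s).
$$

So $w_0^s$ replaces $u_i$. Then $w_1^s$ is the first violated wall and replaces $w_0^s$, and so on up to $w_M^s$. This is a sweep.

Continue until all walls up to $u_{i+1}$ are satisfied. No later wall has entered in the meantime. The basis must contain $u_{i+1}$: otherwise, by (F1), its value would be at most that of the vertex from which we started. This establishes the hypothesis for $i+1$, and we obtain $M$ sweeps. ∎

Case 3 occurs $M$ times for each $l=1,\dots,M$. This proves Theorem 5(a) for $D=2$, and (b) holds for the first resting basis. For (c), take $z^\circ$ strictly inside all walls and close to the resting vertex of $(g_K,\hat h_1)$. The coefficient of $x$ is $-\delta Nl/L$ in $h_l$ and is less than $-1/4$ in $\hat h_l$, so it is largest in $h_1$.

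### 4.4 Adding a dimension

*Proof of Theorem 5.* We use induction on $D$. Let $B_0,B_1,\dots$ be the run in dimension $D$, with multipliers $\lambda^k$ and values $V_k$. Set $\tau_q=(-1)^j$ for $q=w_j^\pm$, and $\tau_q=0$ otherwise. Perturb $\tau$ slightly so that all the numbers

$$
T_k=\sum_{q\in B_k}\lambda_q^k\tau_q
$$

are nonzero. The sign of $T_k$ changes $M$ times in each sweep.

Introduce a variable $\xi$ and add $\alpha\tau_q\xi$ to each $\varphi_q$, where $\alpha>0$ is small. Place the new walls

$$
\tilde w_j^s=2-j/M-s\xi,\qquad s=\pm1,\quad j=0,\dots,M,
$$

at the beginning of the list. Put $s_k=-\operatorname{sign}T_k$. Then $B_k\cup\{\tilde w_j^{s_k}\}$ is a basis, in which the new wall has multiplier $\alpha|T_k|$. As $\alpha\to0$, the old coordinates of its vertex tend to the vertex of $B_k$.

At $B_k\cup\{\tilde w_M^{s_k}\}$ the other new walls are strictly satisfied. The old run is strict, so the same constraint $q$ enters as before. If $s_{k+1}=s_k$, the next basis is $B_{k+1}\cup\{\tilde w_M^{s_k}\}$.

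Suppose that $s_{k+1}\ne s_k$. Then $B_k\cup\{q\}$ is a basis. Its multipliers are the convex combination of $\lambda^k$ and $\lambda^{k+1}$ that is orthogonal to $\tau$. Its constraints are independent because their only old dependence, $\lambda^{k+1}-\lambda^k$, is not orthogonal to $\tau$.

By (1), the objective at its vertex equals both $V_k+\alpha T_k\xi$ and $V_{k+1}+\alpha T_{k+1}\xi$. Hence

$$
\xi=\frac{V_{k+1}-V_k}{\alpha(T_k-T_{k+1})},
$$

which is large in absolute value and has sign $s_{k+1}$. So $\tilde w_0^{s_{k+1}}$ enters, and the following bases are $B_{k+1}\cup\{\tilde w_j^{s_{k+1}}\}$ for $j=0,\dots,M$.

The new run is strict, and each old sweep has produced $M$ new ones. We have added $2M+2$ constraints. Properties (b) and (c) hold with $B_0\cup\{\tilde w_M^{s_0}\}$ and $(z^\circ,0)$. ∎

## 5 Realization by points

Take the model of Theorem 5 with $D=n-2$. Let $a_0,\dots,a_D$ be unit vectors forming a regular simplex in $\mathbb R^D$, with $a_0=(-1,0,\dots,0)$. Add the $d$ *outer walls*

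$$
\Lambda-\langle a_i,z-z^\circ\rangle,\qquad i=0,\dots,D,
$$

with $\Lambda>0$ so large that they are strictly satisfied along the run. They will be used to start the algorithm. Perturb the other coefficients so that the enlarged model is generic.

We now choose small parameters $\mu,\eta,\kappa$, in this order. Each choice concerns only finitely many bases. In this section, constants in $O(\cdot)$ may depend on all earlier choices.

**Removing the order.** Let $\omega_1,\dots,\omega_r$ be the original walls, in order. Replace $\omega_i$ by the piece $-\omega_i/\mu^{r+1-i}$ of $G$, that is, by the constraint

$$
\omega_i+\mu^{r+1-i}t_G\ge0.
$$

As $\mu\to0$, every basis remains a basis and its vertex converges. The violation of a strictly satisfied wall tends to $-\infty$. If some original wall is violated, the first such wall becomes the most violated piece. We continue to refer to these constraints as walls.

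**Making the normals unit vectors.** To each piece $q=\langle a,z\rangle+b$, including those just created, assign

$$
\nu_q=\Big(\eta a,\ \pm\sqrt{1-\eta^2\|a\|^2}\Big)\in\mathbb R^d,\qquad b_q=b,
$$

with the sign $+$ for $G$ and $-$ for $H$. Define $\theta\in(0,\pi/2)$ by $\cos\theta=1-1/d$. To outer wall $i$ assign

$$
\nu_i=(\sin\theta\,a_i,\ \cos\theta),\qquad b_i=-\frac{\sin\theta}\eta\big(\Lambda+\langle a_i,z^\circ\rangle\big).
$$

Consider the program

$$
\min\ t\quad\text{s.t.}\quad\langle\nu_q,c\rangle+b_q\le t\ \text{ for all }q.\tag{U}
$$

Its bases are the sets of $d+1$ normals with the origin in the interior of their convex hull, and (F2) applies to them.

Substitute $c=(z/\eta,\zeta)$, $t_G=t-\zeta$ and $t_H=t+\zeta$. The objective becomes $(t_G+t_H)/2$. As $\eta\to0$, the constraints of the pieces converge to those of the model. The remaining constraints, multiplied by $\eta/\sin\theta$, converge to the outer walls. So every basis of the enlarged model is a basis of (U), and we have two properties.

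**(i)** At a basis where some wall, original or outer, is violated, every most violated constraint of (U) is a violated wall.

**(ii)** Along the run of Theorem 5, the entering constraint is the unique most violated constraint of (U).

We need one more basis of (U), namely the set $B_*$ formed by $h_1$ and all outer walls. At its vertex $z=z^\circ$, $\zeta=O(1/\eta)$ and $t_H=O(1)$, while $t_G\to-\infty$ as $\eta\to0$. A piece $g\in G$ has violation $g(z^\circ)-t_G+O(\eta)$, and the pieces of $H$ have bounded violations. Theorem 5(c) gives a third property.

**(iii)** At $B_*$, the unique most violated constraint is $g_0$.

**Passing to points.** Finally, let $p_q=-(1+\kappa b_q)\nu_q$. For bounded $c$,

$$
\|p_q-\kappa c\|=1+\kappa\big(\langle\nu_q,c\rangle+b_q\big)+O(\kappa^2).
$$

Let $B$ be a basis of (U) with vertex $(c_B,t_B)$. The corresponding points have circumcenter $\kappa c_B+O(\kappa^2)$. For small $\kappa$, this center is interior to the simplex of every basis of (U). In particular, $B$ is a support set. Every point farthest from its center corresponds to a most violated constraint of (U). By Lemma 4, the algorithm performs the pivot described in (F2).

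## 6 Results

Put $M=\lfloor m/(6n)\rfloor\ge2$. Section 5 produces at most $(2n+7)M+3n+5\le6nM$ points. In both proofs below we bring the total to $m$ by adding points in the convex hull of the others. Such points are never farthest.

*Proof of Theorem 1.* Start at the point of outer wall $0$. We first show that the algorithm reaches $B_*$. Since $\kappa$ is small, we may compute with the unit vectors $\nu_q$ in place of the points. The circumcenter $c$ of a set of unit vectors is the projection of the origin on their affine hull. The unit vectors farthest from $c$ are those minimizing $\langle c,\nu_q\rangle$.

Initially $c=\nu_0$. A piece of $H$ with gradient $a$ has

$$
\langle\nu_0,\nu_q\rangle=-\cos\theta+\eta\sin\theta\,\langle a_0,a\rangle+O(\eta^2),
$$

and all other inner products are positive. By Theorem 5(c), $h_1$ enters.

For the next iterations let $\eta\to0$. The normals from $G$ tend to $E=(0,\dots,0,1)$, and those from $H$ tend to $-E$. Suppose the current set consists of $-E$ and $k$ outer normals, with mean $\bar\nu$. By symmetry, $c$ is the projection of the origin on the line through $-E$ and $\bar\nu$. It lies strictly between them, because $\langle-E,\bar\nu\rangle<0$. So the set is a support set.

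If $k<d$, then $c\ne0$. Each current point has inner product $\|c\|^2$ with $c$, and $\langle c,E\rangle=-\|c\|^2$. The outer normals sum to $(d-1)E$, so by symmetry each unused one satisfies

$$
\langle c,\nu_i\rangle=-\frac{k+d-1}{d-k}\,\|c\|^2<-\|c\|^2.
$$

Thus an unused outer point enters, and by Lemma 4 no point leaves. The algorithm reaches $B_*$.

By (iii), $g_0$ enters next. The generic vector $\nabla(g_0+h_1)$ is a positive combination of $D$ of the vectors $-a_i$. So the next basis consists of $g_0$, $h_1$ and $D$ outer walls. By (i), only walls enter until none is violated. By (F1) and Theorem 5(b), the algorithm is then at $B_0$.

By (ii), it now follows the run of Theorem 5. This run has at least $M^{D+1}$ disjoint sweeps, and hence at least $M^{D+2}=M^n$ iterations. ∎

*Proof of Theorem 2.* Every support set after the first has value below $\mathrm{Inf}_{\mathcal Q}(\mathcal P\setminus\{p\})$, and so contains $p$. There are at most $\sum_{k\le n-1}\binom{m-1}k\le(em/(n-1))^{n-1}$ such sets.

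For the lower bound, delete all points coming from $H$ except that of $h_1$, and call this point $p$. Choose the padding points in the convex hull of the remaining points other than $p$.

The outer normals lie on a sphere with center $E\cos\theta$ and radius $\sin\theta$, and $E$ is strictly inside it. Hence the outer points form the optimal support set of $\mathcal P\setminus\{p\}$. By Lemma 4, adding $p$ gives $B_*$.

The algorithm then proceeds as above until another piece of $H$ would have entered. By Theorem 5(a), it has by then made at least $M^D$ sweeps, and hence at least $M^{n-1}$ iterations. ∎

**Observation.** By (F2), a point dropped in these runs lies strictly inside the new ball. Each iteration therefore solves the problem on $\mathcal S\cup\{p\}$ exactly. Both lower bounds consequently hold for every method that adds the farthest point, solves this subproblem, and keeps only its support set.

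The examples use widely separated scales, and we claim no bound on the bit length of their coordinates. The construction also needs $D\ge2$, so it leaves open the worst case for points or disks in the plane.

## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), 57–90.

[2] D. Avis and V. Chvátal, *Notes on Bland's pivoting rule*, Math. Programming Stud. 8 (1978), 24–34.

[3] E. Bach, Y. Disser, S. Huiberts and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[4] M. Bădoiu and K. L. Clarkson, *Smaller core-sets for balls*, Proc. SODA (2003), 801–802.

[5] M. Cavaleiro and F. Alizadeh, *A dual Simplex-type algorithm for the smallest enclosing ball of balls and related problems*, arXiv:1812.01236.

[6] J. A. De Loera, J. Haddock and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, SIAM J. Comput. 49 (2020), 138–169.

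[7] P. M. Dearing and C. R. Zeck, *A dual algorithm for the minimum covering ball problem in $\mathbb R^n$*, Oper. Res. Lett. 37 (2009), 171–175.

[8] Z. Drezner and S. Shelah, *On the complexity of the Elzinga–Hearn algorithm for the 1-center problem*, Math. Oper. Res. 12 (1987), 255–261.

[9] B. Gärtner, *Fast and robust smallest enclosing balls*, Proc. ESA (1999), 325–338.

[10] G. Kalai, *Upper bounds for the diameter and height of graphs of convex polyhedra*, Discrete Comput. Geom. 8 (1992), 363–372.

[11] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press (1972), 159–175.

[12] N. Megiddo, *On the ball spanned by balls*, Discrete Comput. Geom. 4 (1989), 605–610.
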